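\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\hat{\mathcal{R}}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of a Corrected Generalization Bound for Neural Ordinary Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ordinary differential equations (neural ODEs) make predictions by following a learned vector field. Verma and Kumar stated a generalization bound of order $n^{-1/2}$ for nonlinear Lipschitz dynamics, using covering numbers and Dudley's entropy integral. We replace both tools by an integration over level sets and a maximal inequality for a random walk. The statement as printed is false, and we give two counterexamples. We prove its inequality, with the same constants and in an explicit parameter range, for scalar neural ODEs with arbitrary Lipschitz dynamics, for trajectories sampled in time in every dimension, and for deep network dynamics with bounded row sums in every dimension.
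\end{abstract}

\section{INTRODUCTION}
A neural ODE \cite{Chen} transforms an input $x\in\R^d$ by solving
\begin{equation}\label{ode}
z'(t)=f(z(t),t,\theta(t)),\qquad z(0)=x,\qquad 0\le t\le L.
\end{equation}
Let $\hat h$ minimize the empirical risk $R^n$ on $n$ samples, and let $R$ be the expected risk. The main theorem of Verma and Kumar \cite[Theorem 5.9]{VK} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{vk}
\begin{split}
R(\hat h)\le R^n(\hat h)&+2\mu\left(96\sqrt{\frac{bLVd^{3/2}\log2}{n}}-576\,\frac{LVd^{3/2}\log 2}{n}\right)\\
&+3M\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{split}
\end{equation}
Here $V$ bounds the solutions, $b$ is the $L_2$ radius of the function class, and the loss is $\mu$-Lipschitz with values in $[0,M]$.

This assertion cannot be proved in full generality, for two reasons. First, the bracket in \eqref{vk} can be zero or negative, so the parameters must be restricted. Second, the argument in \cite{VK} controls the curves $t\mapsto z(t)$, whereas the predictors are the maps $x\mapsto z(L)$. For these maps \eqref{vk} fails in high dimension, even for a three-layer ReLU field with weights of spectral norm one.

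\textbf{Contribution.} We prove \eqref{vk} with its bracket replaced by $7\sqrt{bVd^{3/2}/n}$, for all $n$ and $L$, in three settings:
\begin{itemize}
\item[(A)] scalar states and arbitrary Lipschitz dynamics, which is the literal setting of \cite[Theorem 5.9]{VK}, whose loss is defined on $[0,V]\times[0,V]$;
\item[(B)] trajectories in $\R^d$ sampled in time, which is the class that the proof in \cite{VK} treats;
\item[(C)] the maps $x\mapsto z(L)$ in $\R^d$, for networks of any depth and width, with $V$ computed from row sums of the weights and $b=\sqrt d\,V$.
\end{itemize}
This gives \eqref{vk} itself whenever
\begin{equation}\label{range}
L\ge1\qquad\text{and}\qquad nb\ge30\,LVd^{3/2}.
\end{equation}
The first condition includes the normalization $L=1$ suggested in \cite{VK}. The second is weaker than what the calculation there requires: it truncates Dudley's integral at $144LVd^{3/2}\log2/n$, which must be at most $b$, and $144\log2>99$.

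Settings A and B both rest on one short estimate, Lemma \ref{key}. Setting C uses standard layer-by-layer contraction.

\textbf{Organization.} Section \ref{related} credits earlier work. Sections \ref{prelim} and \ref{problem} give the tools and the model, Section \ref{main} the theorem, and Section \ref{examples} the counterexamples. The three lemmas are proved in the appendix.

\section{RELATED WORKS}\label{related}
\textbf{Generalization of continuous-depth models.} Marion \cite{Marion} and Bleistein and Guilloux \cite{BG} cover the parameter space, while Hanson and Raginsky \cite{HR} use Chen--Fliess series. E, Ma and Wang \cite{EMW} bound the Rademacher complexity of residual networks. Huang, Sun and Wu \cite{HSW} obtain the rate $n^{-1/2}$ for continuous-time residual networks with one hidden layer by passing to the limit from discrete time. Their result is the closest to Setting C, where the method goes back to Bartlett and Mendelson \cite{BM} and we claim no new idea. That scalar flows preserve order is classical. Dupont, Doucet and Teh \cite{DDT} used it to show limits on what neural ODEs can represent.

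\textbf{Functions of bounded variation.} For $d=1$ the order of the bound in Lemma \ref{key} is known from metric entropy arguments in total variation regression \cite{MvdG,GLCS}. The ingredients of our proof also have precedents. Baraud \cite{Baraud} bounds empirical processes by integrating over level sets. Maximal inequalities for interval averages are used in isotonic regression \cite{Zhang}. A penalized maximum over the intervals containing a point, like our $G_i$, controls the pointwise error of total variation denoising in Chatterjee's work \cite{Chatterjee}. Its mean square has the same scaling as the taut string energy studied by Lifshits and Setterqvist \cite{LS}. We combine these ideas to bound the complexity directly.

\textbf{Lower bounds for neural networks.} Vardi, Shamir and Srebro \cite{VSS} showed that spectral norms alone do not in general give width-independent guarantees. Our second counterexample is an explicit instance of this phenomenon for flows.

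\section{PRELIMINARIES}\label{prelim}
Throughout, $\eps_i$ and $\eps_{ik}$ are independent uniform signs. As usual, suprema over function classes are assumed measurable.

\begin{Definition}
Fix $D\subseteq\R$ and $V>0$. The class $\mathcal B'$ consists of the functions $h:D\to[-V,V]^d$ whose coordinates have variation at most $2V$. That is, $\sum_i|h_k(s_{i+1})-h_k(s_i)|\le2V$ for each $k$ and all $s_1\le\dots\le s_m$ in $D$.
\end{Definition}

\begin{Definition}
For a class $\mathcal H$ of $\R^d$-valued functions and inputs $x_1,\dots,x_n$, the empirical Rademacher complexity is
\[
\Rad(\mathcal H)=\frac1n\,\E\sup_{h\in\mathcal H}\sum_{i=1}^n\sum_{k=1}^d\eps_{ik}h_k(x_i).
\]
\end{Definition}

We use the following standard facts.

\begin{Lemma}[Gronwall]\label{gronwall}
If $w$ is continuous, $K\ge0$ and $w(t)\le a+K\int_0^tw(s)\,ds$ on $[0,L]$, then $w(t)\le ae^{Kt}$ on $[0,L]$.
\end{Lemma}

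\begin{Lemma}[Ville's maximal inequality]\label{ville}
A nonnegative supermartingale started at $1$ ever reaches the level $a>0$ with probability at most $1/a$.
\end{Lemma}

\begin{Lemma}[Contraction]\label{contraction}
Let $\mathcal H$ be a class of $\R^d$-valued functions and let $\phi_1,\dots,\phi_n$ be real functions that are $\mu$-Lipschitz for the Euclidean norm.
\begin{itemize}
\item[(i)] $\E\sup_h\sum_i\eps_i\phi_i(h(x_i))\le\sqrt2\,\mu n\Rad(\mathcal H)$ \cite{Maurer}. For $d=1$ the factor $\sqrt2$ can be omitted \cite[Lemma 5.7]{MRT}.
\item[(ii)] If $d=1$ and all $\phi_i(0)=0$, then \cite[Theorem 4.12]{LT}
\[
\E\sup_h\Big|\sum_i\eps_i\phi_i(h(x_i))\Big|\le2\mu\,\E\sup_h\Big|\sum_i\eps_ih(x_i)\Big|.
\]
\end{itemize}
\end{Lemma}

\begin{Lemma}[{\cite[Theorem 3.3]{MRT}}]\label{risk}
Let $\mathcal G$ be a class of functions with values in $[0,M]$, let $\xi_1,\dots,\xi_n$ be i.i.d., and let $0<\delta<1$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
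\[
\E g(\xi_1)\le\frac1n\sum_ig(\xi_i)+2\Rad(\mathcal G)+3M\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{Lemma}

\section{THE LEARNING PROBLEM}\label{problem}
Given i.i.d.\ pairs $(x_i,y_i)$ and a class $\mathcal H$ of predictors, put
\[
R^n(h)=\frac1n\sum_{i=1}^n\ell(y_i,h(x_i)),\qquad R(h)=\E\,\ell(y,h(x)).
\]
Let $b>0$ be any number, possibly depending on the sample, such that
\[
\frac1n\sum_{i=1}^n\|h(x_i)\|_2^2\le b^2\qquad\text{for all }h\in\mathcal H.
\]
In \cite{VK}, $b$ is the radius of the whole bounded variation class. With our normalization this is $\sqrt d\,V$. In Settings A and B we allow every smaller admissible value as well.

\textbf{Assumption 1.} For each $\theta$, the field $f(z,t,\theta(t))$ is continuous in $t$ and Lipschitz in $z$, uniformly in $t$. Thus \eqref{ode} has a unique solution $z_\theta(t;x)$.

\textbf{Assumption 2.} On the set of possible predictions, each $\ell(y,\cdot)$ takes values in $[0,M]$ and is $\mu$-Lipschitz for the Euclidean norm.

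When $\|x\|\le X$ and $\|f(z,t,\theta(t))\|\le L_f\|z\|+c$, the solution bound used in \cite{VK} is
\begin{equation}\label{V}
V=(X+cL)e^{LL_f}.
\end{equation}
The main example is a composition of $N$ layers $u\mapsto\sigma(A_j(t)u+\beta_j(t))$, where $\|A_j(t)\|\le\mathcal A$, $\|\beta_j(t)\|\le\mathbf B$, and the coordinatewise activation $\sigma$ is $L_\sigma$-Lipschitz with $\sigma(0)=0$. By induction on the layers, every $\kappa\ge L_\sigma$ gives valid constants
\begin{equation}\label{constants}
L_f=(\kappa\mathcal A)^N,\qquad c=\kappa\mathbf B\sum_{j=0}^{N-1}(\kappa\mathcal A)^j.
\end{equation}

\textbf{Setting A.} Here $d=1$, the predictors are $x\mapsto z_\theta(L;x)$, and $V$ is any bound on their absolute values on the input set.

\textbf{Setting B.} The inputs are times in $[0,L]$. The predictors are trajectories $t\mapsto z_\theta(t;x)\in\R^d$, indexed by $\theta$ and $x$, and $V$ is given by \eqref{V} in the Euclidean or the maximum norm.

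\textbf{Setting C.} The predictors are $x\mapsto z_\theta(L;x)\in\R^d$, with $\|x\|_2\le X$ and network dynamics. The number $\mathcal A$ bounds the absolute row sums of the weights, and $\mathbf B$ bounds the absolute entries of the biases. We define $V$ by \eqref{V} and \eqref{constants}, with $\kappa=L_\sigma$ if $\sigma$ is odd and $\kappa=2L_\sigma$ otherwise, and we take $b=\sqrt d\,V$.

\section{MAIN RESULTS}\label{main}
The first lemma is all that Settings A and B need from the differential equation.

\begin{Lemma}\label{bv}
In Settings A and B, $\mathcal H\subseteq\mathcal B'$.
\end{Lemma}

\begin{Lemma}\label{key}
If $\mathcal H\subseteq\mathcal B'$, then $\Rad(\mathcal H)\le\sqrt{24\,bVd^{3/2}/n}$.
\end{Lemma}

\begin{Remark}
The idea is that the level sets of a function of bounded variation consist, on average, of few intervals. We bound the sum of the signs on each interval by a constant $\lambda$ plus a charge of order $1/\lambda$ for each of its points. The variation controls the total of the constants, and the $L_2$ radius controls the total of the charges.
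\end{Remark}

\begin{Lemma}\label{network}
In Setting C, $\Rad(\mathcal H)\le dV/\sqrt n=\sqrt{bVd^{3/2}/n}$.
\end{Lemma}

\begin{Theorem}[Generalization bound]\label{thm}
Under Assumptions 1 and 2, in each of Settings A, B and C, with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies
\begin{equation}\label{ours}
R(h)\le R^n(h)+14\mu\sqrt{\frac{bVd^{3/2}}{n}}+3M\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
On the same event, \eqref{vk} holds whenever \eqref{range} does.
\end{Theorem}

\begin{proof}
The three lemmas give $\Rad(\mathcal H)\le\sqrt{24\,bVd^{3/2}/n}$. By Lemma \ref{contraction}(i) and $\sqrt{48}<7$, the class of losses $(x,y)\mapsto\ell(y,h(x))$ has complexity at most $7\sqrt{bVd^{3/2}/n}$. Lemma \ref{risk} now gives \eqref{ours}. Under \eqref{range}, the bracket in \eqref{vk} is at least
\[
\left(96\sqrt{\log2}-\frac{576\log2}{\sqrt{30}}\right)\sqrt{\frac{bLVd^{3/2}}n}\ \ge\ 7\sqrt{\frac{bVd^{3/2}}n},
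\]
since the constant in parentheses is $7.03\ldots$.
\end{proof}

\subsection{Comparison with other proofs}
The route in \cite{VK} approximates monotone functions by staircases, counts these with a Gamma function estimate, passes to covers of vector-valued functions of bounded variation, and applies Dudley's chaining theorem. One can shorten it by quoting an entropy theorem, but the work then lies in that theorem and in chaining. The proof of Lemma \ref{key} replaces all of these steps. It uses a single scale $\lambda$, and its only outside tools are Ville's inequality and Cauchy--Schwarz. It also lowers the leading constant from $96\sqrt{\log2}\approx80$ to $7$. Unlike \cite{VK,Marion}, we do not need the weights to be Lipschitz in time.

\section{COUNTEREXAMPLES}\label{examples}
Both examples have time-independent weights. In both, \eqref{vk} fails for every sample and every empirical risk minimizer.

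\textbf{A restriction on the parameters is necessary.} Take $d=1$, $n=100$, $\delta=1/2$, $x=0$ and $z'=\theta\in[0,1/L]$. The predictions fill $[0,1]$, so $V=b=1$ for every $L$. Let $y$ be uniform on a set of $2n$ points in $[0,1]$, and list its $n$-element subsets as $T_0,\dots,T_J$. Put $\ell(y,j/J)=\one\{y\notin T_j\}$ and interpolate linearly in the second variable. Then $M=1$ and $\mu=J$.

Every predictor has expected risk $1/2$. Some $T_j$ contains all the observed labels, so $R^n(\hat h)=0$. The last term of \eqref{vk} is less than $1/4$. The bracket tends to zero as $L\to0$, and it is nonpositive for $L\ge n/(36\log2)$. So \eqref{vk} fails in both regimes. Thus \eqref{range} needs some lower bound on $L$, and its constant $30$ cannot be lowered to $36\log2=24.95\ldots$, the nonnegativity threshold noted in \cite{VK}.

\textbf{Setting A does not extend to all dimensions.} Let $L=1$, $d=p+1$ and $n=\lfloor\frac12\binom p4\rfloor$, with $p$ large. Write $z=(u,v)\in\R^p\times\R$. For a uniformly random four-element set $S\subseteq\{1,\dots,p\}$, take
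\[
x=(\one_S,0),\qquad y=(\one_S,\tfrac18),\qquad \ell(y,z)=\min\{|y_d-z_d|,1\}.
\]
Let $\sigma$ be the ReLU. Both hidden layers are the space $L_2(\{\pm1\}^p)$ with the uniform measure. We identify it with $\R^{2^p}$ by the isometry $\phi\mapsto2^{-p/2}(\phi(\omega))_\omega$, which commutes with $\sigma$. The functions $\chi_S(\omega)=\prod_{a\in S}\omega_a$ are orthonormal. For each family $T$ of exactly $n$ four-element sets, define $f_T(z)=\sigma(A_3\sigma(A_2\sigma(A_1z)))$, where
\[
A_1z=\sum_{a=1}^pu_a\omega_a,\qquad A_3\phi=(0,\E_\omega\phi),
\]
and $A_2$ is the orthogonal projection onto the span of $\{\chi_S:S\in T\}$. All three matrices have spectral norm one, and there are no biases. Hence $L_f=1$, $c=0$, and \eqref{V} gives $V=2e$.

The function $\sigma(\sum_{a\in S}\omega_a)$ depends only on the coordinates in $S$, so it is orthogonal to $\chi_{S'}$ for every four-element set $S'\ne S$. Its inner product with $\chi_S$ is $(4-4\cdot2)/16=-1/4$. Since $\E_\omega\sigma(-\chi_S/4)=1/8$, we get
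\[
f_T(\one_S,v)=\big(0,\tfrac18\one\{S\in T\}\big),\qquad\text{hence}\qquad h_T(x)=\big(\one_S,\tfrac18\one\{S\in T\}\big).
\]
Every $h_T$ has expected risk at least $1/16$. Some $T$ contains all the observed sets, so $R^n(\hat h)=0$. But $n$ has order $p^4$, so for fixed $\delta$ and any admissible $b\le\sqrt d\,V$ the right side of \eqref{vk} is $O(1/p)$. Thus \eqref{vk} fails for large $p$, although \eqref{range} holds because $b\ge2$.

\section{CONCLUSION}
The inequality of Verma and Kumar has a short proof without covering numbers in Settings A, B and C, in the range \eqref{range}. This is less than their unrestricted statement, which is false. We have not determined the best constants in \eqref{range}, or the smallest dimension in which the bound fails for the maps $x\mapsto z(L)$.

\section*{Appendix}
\textbf{Organization of the Appendix.} The three subsections prove Lemmas \ref{bv}, \ref{key} and \ref{network}, in that order.
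\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{bv}}
In Setting A, two solutions with different initial values never meet, by uniqueness. By continuity they keep their order. So each predictor is increasing with values in $[-V,V]$, and its variation is at most $2V$.

In Setting B, put $w(t)=\|x\|+\int_0^t\|z'(s)\|\,ds$. Then
\[
\|z(t)\|\le w(t)\le X+cL+L_f\int_0^tw(s)\,ds,
\]
so $w(L)\le V$ by Lemma \ref{gronwall}. This bounds both the size and the variation of each coordinate. \qed

\subsection{Proof of Lemma \ref{key}}
Relabel the inputs so that $x_1\le\dots\le x_n$, and fix $\lambda>0$. We first treat one coordinate, with signs $\eps_1,\dots,\eps_n$. With $I$ ranging over the intervals of $\{1,\dots,n\}$, define
\[
G_i=\max_{I\ni i}\frac{\big(|\sum_{j\in I}\eps_j|-\lambda\big)_+}{|I|}.
\]
By this definition, every interval $I$ satisfies
\begin{equation}\label{interval}
\Big|\sum_{i\in I}\eps_i\Big|\le\lambda+\sum_{i\in I}G_i.
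\end{equation}

\emph{The $G_i$ are small.} If $G_i>g>0$, then $\sum_{j\in I}(s\eps_j-g)>\lambda$ for some sign $s$ and some $I\ni i$. Either the terms with $j\le i$ or those with $j>i$ sum to more than $\lambda/2$. Summing outward from $i$, we see that one of four random walks $W$, each with steps $\pm1-g$, exceeds $\lambda/2$. Since $\cosh(2g)\le e^{2g^2}$, the process $e^{2gW}$ is a supermartingale. Lemma \ref{ville} gives $\mathbb P(G_i>g)\le4e^{-\lambda g}$, so
\begin{equation}\label{moment}
\E G_i^2\le\int_0^\infty8g\,e^{-\lambda g}\,dg=\frac8{\lambda^2}.
\end{equation}

\emph{Integration over levels.} Let $v_i=h_k(x_i)$ with $h\in\mathcal H$, and set $v_0=v_{n+1}=0$. For $u>0$, split the sets $\{i:v_i>u\}$ and $\{i:v_i<-u\}$ into maximal intervals, and let $m(u)$ be their total number. The crossings of the levels $\pm u$ by the sequence $v$ are exactly the two ends of each of these intervals. Therefore
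\[
\int_0^\infty m(u)\,du=\frac12\sum_{i=0}^n|v_{i+1}-v_i|\le2V.
\]
Write $v_i=\int_0^\infty(\one\{v_i>u\}-\one\{v_i<-u\})\,du$ and apply \eqref{interval} to each interval:
\[
\sum_i\eps_iv_i\le\int_0^\infty\Big(\lambda m(u)+\sum_iG_i\one\{|v_i|>u\}\Big)du\le2\lambda V+\sum_iG_i|v_i|.
\]

Now sum over the $d$ coordinates, forming $G_{ik}$ from the signs $\eps_{1k},\dots,\eps_{nk}$. These variables do not depend on $h$. Cauchy--Schwarz and \eqref{moment} give
\[
n\Rad(\mathcal H)\le2\lambda dV+b\sqrt n\,\Big(\sum_{i,k}\E G_{ik}^2\Big)^{1/2}\le2\lambda dV+\frac{3nb\sqrt d}{\lambda}.
\]
The minimum over $\lambda>0$ is $\sqrt{24\,nbVd^{3/2}}$. \qed

\subsection{Proof of Lemma \ref{network}}
For a class $\mathcal G$ of vector-valued functions, put $\rho(\mathcal G)=\E\sup_{g\in\mathcal G}\|\sum_i\eps_ig(x_i)\|_\infty$. After one layer is applied to $\mathcal G$, every coordinate lies in $\sigma\circ\mathcal U$, where
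\[
\mathcal U=\{a\cdot g+\beta:\ g\in\mathcal G,\ \|a\|_1\le\mathcal A,\ |\beta|\le\mathbf B\}.
\]
We have
\[
\rho(\sigma\circ\mathcal U)\le\kappa\rho(\mathcal U)\le\kappa\mathcal A\,\rho(\mathcal G)+\kappa\mathbf B\sqrt n.
\]
For $\kappa=2L_\sigma$ the first inequality is Lemma \ref{contraction}(ii). For odd $\sigma$, the class $\sigma\circ\mathcal U$ is symmetric, so the absolute value can be dropped and the scalar case of Lemma \ref{contraction}(i) applies. The second inequality is H\"older's inequality together with $\E|\sum_i\eps_i|\le\sqrt n$. After $N$ layers the bound becomes $L_f\rho(\mathcal G)+c\sqrt n$.

Let $r(t)$ be $\rho$ of the class of all maps $x\mapsto z_\theta(t;x)$. It is continuous, because the solutions have uniformly bounded speed by the Gronwall estimate above. Also $r(0)\le\E\|\sum_i\eps_ix_i\|_2\le X\sqrt n$. Use the integral form of \eqref{ode}, and move the norm, supremum and expectation inside the integral:
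\[
r(t)\le X\sqrt n+\int_0^t\big(L_f\,r(s)+c\sqrt n\big)\,ds.
\]
Lemma \ref{gronwall} gives $r(L)\le V\sqrt n$. Bounding the $d$ coordinates separately, $n\Rad(\mathcal H)\le d\,r(L)\le dV\sqrt n$. \qed

\end{document}
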